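# Assortment Planning with Sponsored Products in Shared Positions: A Nearly Tight Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Cai, Yuan and Han reduce assortment planning with mandatory sponsored products to the same problem without them, losing only a constant factor. Their reduction holds under the multinomial logit model, for any downward-closed constraint on the organic products. It assumes that the sponsored products exactly fill the positions reserved for them. We show that no such reduction exists when organic products may take the reserved positions left unused.

Let $p$ be the number of positions minus the number of sponsored products, and suppose that the constraint is accessible only through an exact oracle for the organic-only problem. For every $\epsilon>0$, no randomized algorithm making $2^q$ queries can guarantee more than a $q\,p^{\epsilon-1}$ fraction of the optimal revenue. The hard instances have size polynomial in $p$, with degree depending on $\epsilon$, and each sponsored product has at most three valid positions. On instances of this size, enumeration matches the bound within a factor $O(p^\epsilon\log p)$ for every query budget exceeding the number of products. With at most two valid positions per sponsored product, polynomially many queries find an optimal assortment.

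## 1. Introduction

An online marketplace displays organic products, which it chooses, alongside sponsored products, which it has promised to show. Tang et al. (2024) model this under the multinomial logit (MNL) model with position-dependent weights. Each sponsored product must occupy one of its valid positions, and the organic products shown must form a member of a downward-closed family.

Their Theorem 1 is a black-box reduction. A $\beta$-approximation for the organic-only problem gives a $\beta/(\beta+1)$-approximation for the full problem, whatever the family. An exact solver for the organic-only problem therefore secures at least half of the optimal revenue.

The theorem assumes that there are exactly as many reserved positions as sponsored products, which the authors describe as being without loss of generality. This is harmless if unused reserved positions stay empty. However, a platform can fill an unused position with an organic product, and feed systems do decide dynamically which positions carry ads (Yan et al. 2020, Liao et al. 2022). This leads to the following question.

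*If sponsored and organic products share positions, how much is a solver for the organic-only problem worth?*

We show that in the worst case it is worth little more than a feasibility test. Let $p$ be the number of positions not needed by sponsored products. Suppose that the family is accessible only through an exact oracle for the organic-only problem.

- Showing the best single organic product gives a $1/p$-approximation. Enumerating sets of $s$ organic products gives $s/p$ (Proposition 1).
- No algorithm making $2^q$ queries guarantees more than $q\,p^{\epsilon-1}$, even when each sponsored product has at most three valid positions (Theorem 2). The instances have at most $p^{c(\epsilon)}$ products and positions.
- With at most two valid positions per sponsored product, polynomially many queries give the optimum (Theorem 1).

The lower bound is unconditional. It concerns reductions that work for every downward-closed family, and it does not apply to an explicitly given knapsack or matroid constraint.

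The closest earlier lower bound is due to Bruggmann and Zenklusen (2017). They show that polynomially many calls to a *linear* optimization oracle approximate monotone submodular maximization only within $O(n^{-1/2}\log n/\log\log n)$, where $n$ is the size of the ground set. We follow their scheme of hiding a valuable feasible set among sets that already answer the queries optimally. Our oracle is stronger, because it exactly maximizes any assignment (OXS) valuation over the family. Our exponent is nearly optimal in terms of $p$, although it is smaller than theirs in terms of $n$.

Mandatory products turn an assignment valuation into an endowed assignment valuation (Hatfield and Milgrom 2005). This class contains the rank functions of gammoids (Ingleton and Piff 1973, Tran 2019), and our hard objective comes from such a function. We compare it with coverage functions. Devanur et al. (2013) separate general submodular functions from coverage functions by counting descriptions, but gammoids have short descriptions, so we argue directly.

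One layer of our network is essentially the matching contractor of Assadi et al. (2024), built from a design of Nisan and Wigderson (1994). To this we add the composition of layers, a hidden set drawn from a random tree, and an argument that handles exact matching queries.

In related assortment work, Barre et al. (2023) model sponsorship through visibility constraints, and El Housni and Udwani (2023) give black-box reductions for product placement.

## 2. Preliminaries and Problem Statement

Let $\mathcal S$ be the set of sponsored products and $\mathcal O$ the set of organic products. There are $k$ positions. Product $i$ has revenue $r_i\ge0$, and weight $w(i,t)\ge 0$ in position $t$. The no-purchase option has weight $w_0>0$.

### 2.1. Choice model

An assortment $\pi$ is a matching between products and positions. Its expected revenue under the MNL model is
$$f(\pi)=\frac{\sum_{(i,t)\in\pi}r_i\,w(i,t)}{w_0+\sum_{(i,t)\in\pi}w(i,t)}.$$
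For every $\lambda$,
$$f(\pi)>\lambda\iff\sum_{(i,t)\in\pi}(r_i-\lambda)\,w(i,t)>\lambda w_0. \tag{1}$$

### 2.2. Feasible assortments

Each $i\in\mathcal S$ has a set $\mathcal R_i\subseteq[k]$ of valid positions. A *placement* assigns the sponsored products to distinct valid positions, and we assume that one exists. Let $\mathcal I\subseteq2^{\mathcal O}$ be nonempty and downward closed.

An assortment is *feasible* if it contains a placement and its organic products form a member of $\mathcal I$. Organic products may use any position that the placement leaves free. There are always $p=k-|\mathcal S|$ such positions, and we call $p$ the number of *spare positions*.

### 2.3. Problem formulation

We study
$$\textbf{P.2}^{+}\qquad\max\ f(\pi)\quad\text{subject to $\pi$ feasible},$$
whose optimal value is denoted by $\mathrm{OPT}$. Problem **P.2** of Tang et al. (2024) is the case in which the valid positions lie in a set of exactly $|\mathcal S|$ reserved positions. Their organic-only problem is
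$$\textbf{P.5}\qquad\max_\pi\ \frac{\sum_{(i,z)\in\pi}r'_i\,w'(i,z)}{w'_0+\sum_{(i,z)\in\pi}w'(i,z)},$$
where $\pi$ ranges over matchings between a member of $\mathcal I$ and a set $Z$ of positions.

An algorithm receives all the data except $\mathcal I$. In a *query*, it chooses any finite set $Z$ and any $r'\ge0$, $w'\ge0$ and $w_0'>0$, and it receives an optimal solution of **P.5**. The algorithm must work for every way in which the oracle breaks ties. In the lower bound its computation is unlimited, and an infeasible output earns zero.

For weights $a:\mathcal O\times Z\to\mathbb R_{\ge0}$, let $\mathrm{val}_a(A)$ be the maximum weight of a matching between $A\subseteq\mathcal O$ and $Z$. The query with $r'\equiv1$, $w'=a$ and $w_0'=1$ maximizes $\mathrm{val}_a$ over $\mathcal I$. Taking $Z=A$ and $a(i,z)=\mathbf 1[i=z]$ tests whether $A\in\mathcal I$.

## 3. Algorithms

We begin with the benchmark that the lower bound will match.

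**Proposition 1.** *For $1\le s\le p$, an $s/p$-approximation for $\textbf{P.2}^+$ can be found with at most $(|\mathcal O|+1)^s$ queries.*

*Proof.* Test every $A\subseteq\mathcal O$ with $|A|\le s$. For each $A\in\mathcal I$, find the best feasible assortment whose organic products lie in $A$. This is an MNL problem with assignment constraints, which is solvable in polynomial time (Davis et al. 2013).

An optimal assortment has at most $p$ organic products. Keep its placement and the $s$ organic products with the largest $r_iw(i,t)$, or all of them if there are fewer. This retains at least an $s/p$ fraction of the numerator of $f$ and does not increase the denominator. $\square$

The next result uses the standard parametric method of Dinkelbach (1967), which Chen et al. (2026) also apply to position-dependent weights.

**Theorem 1.** *If the data are rational and $|\mathcal R_i|\le2$ for all $i\in\mathcal S$, then $\textbf{P.2}^+$ can be solved exactly with polynomial time and polynomially many queries.*

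*Proof.* Distinct values of $f$ differ by at least $2^{-\mathrm{poly}}$ in the input length. By (1) and bisection, it suffices to maximize $\sum_{(i,t)\in\pi}(r_i-\lambda)w(i,t)$ for a given $\lambda$.

Form a multigraph on $[k]$ in which each sponsored product is an edge or loop on its valid positions. Since a placement exists, no component has more edges than vertices. A component with equally many is always fully occupied, and we find its best placement by solving an assignment problem.

Every other component $D$ is a tree. A placement leaves exactly one position $t\in D$ free. Any $t$ is possible, and $t$ determines the placement within $D$. Let $\psi(t)$ be the resulting contribution of the sponsored products in $D$, and let $\psi_D=\max_{t\in D}\psi(t)$. Define
$$a(i,D)=\max\Big\{0,\ \max_{t\in D}\big[\psi(t)-\psi_D+(r_i-\lambda)w(i,t)\big]\Big\}.$$
The maximum contribution of the trees is $\sum_D\psi_D+\max_{A\in\mathcal I}\mathrm{val}_a(A)$. One query, with the trees as its positions, finds an assortment attaining it. $\square$

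## 4. Lower Bound for Three Valid Positions

With three valid positions, the sponsored products can simulate a routing network. Freeing a position pushes sponsored products along a path, and freeing several positions requires disjoint paths. We hide a feasible set that has $p$ disjoint paths among feasible sets that have very few. We then show that a query is very unlikely to prefer the hidden set.

### 4.1. The instance

Fix $\epsilon\in(0,1)$ and let $m=\lceil5/\epsilon\rceil$. Let $b$ be a power of two that is sufficiently large in terms of $m$ alone. Set
$$h=m^2,\qquad d=b^m,\qquad p=b^h=d^m,\qquad g=\log_2d.$$
Define $\gamma_h=3m$, $\gamma_{\ell-1}=12\gamma_\ell^2$ and $n_\ell=\gamma_\ell g$. For $\ell=0,\dots,h$, the layer $V_\ell$ is a separate copy of $\{0,1\}^{n_\ell}$. Thus $|V_h|=p^3$. Finally, set
$$\nu=|V_0|=d^{\gamma_0},\qquad L=16\ln\nu,\qquad N=8p^2\nu^2.$$
Both $L$ and $\log N$ are $O_m(\log b)$.

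**Windows and keys.** For each level $\ell\in[h]$, fix *windows* $W_1,\dots,W_d\subseteq[n_{\ell-1}]$ of size $n_\ell$, any two of which share fewer than $g$ coordinates.

To see that they exist, split $[n_{\ell-1}]$ into $n_\ell$ blocks of size $12\gamma_\ell$, and let each window take a random coordinate from each block. Two windows share at least $g$ coordinates with probability at most
$$\binom{n_\ell}{g}(12\gamma_\ell)^{-g}\le(\mathrm e/12)^g\le d^{-2},$$
so a union bound applies.

A *key* of level $\ell$ is a pair $\kappa=(j,\xi)$, where $j\in[d]$ and $\xi$ assigns bits to the coordinates outside $W_j$. It defines an injection $\varphi_\kappa:V_\ell\to V_{\ell-1}$ that writes its argument on $W_j$ and writes $\xi$ elsewhere. Let $Q_\kappa$ be its image, and let $\mathcal K_\ell$ be the set of keys of level $\ell$. Each vertex of $V_{\ell-1}$ lies in $Q_\kappa$ for exactly $d$ keys, which we call its keys. Hence
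$$|\mathcal K_\ell|\,|V_\ell|=d\,|V_{\ell-1}|. \tag{2}$$

**Lemma 1.** *The keys in $\mathcal K_\ell$ can be labeled open or closed so that at least a quarter are open and the following holds. For every $X\subseteq V_{\ell-1}$ there is a set $\mathcal K(X)\subseteq\mathcal K_\ell$ such that:*

*(a) $Q_\kappa$ meets $X$ for every $\kappa\in\mathcal K(X)$, and at least a quarter of $\mathcal K(X)$ is closed;*

*(b) every $u\in X$ has fewer than $L$ keys outside $\mathcal K(X)$.*

*Proof.* Label the keys by independent fair coins. Call a nonempty set $X'\subseteq V_{\ell-1}$ *expanding* if its vertices have at least $L|X'|$ distinct keys in total. By Hoeffding's inequality, fewer than a quarter of these keys are closed with probability at most $\exp(-L|X'|/8)=\nu^{-2|X'|}$. The sum over all $X'$ is at most $1/(\nu-1)$. Fewer than a quarter of all keys are open with probability at most $\exp(-d/8)$. Fix a labeling that avoids all these events.

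Given $X$, start with $X'=\emptyset$ and $\mathcal K(X)=\emptyset$. While some $u\in X$ has at least $L$ keys outside $\mathcal K(X)$, add $u$ to $X'$ and add all its keys to $\mathcal K(X)$. On termination (b) holds. The set $X'$ is empty or expanding, and $\mathcal K(X)$ is exactly its set of keys, which gives (a). $\square$

**The network.** For every level $\ell$, every open $\kappa\in\mathcal K_\ell$ and every $y\in V_\ell$, add the arc $\varphi_\kappa(y)\to y$. Add a set $T$ of $p$ sinks, with all arcs from $V_h$ to $T$. For $Y\subseteq V_0$, let $\mathrm{rk}(Y)$ be the maximum number of vertex-disjoint paths from $Y$ to $T$. This function is monotone and subadditive.

We define *basic sets* recursively. The basic sets of $V_h$ are its singletons. The basic sets of $V_{\ell-1}$ are:

- its singletons;
- the sets $Q_\kappa$ for closed $\kappa\in\mathcal K_\ell$;
- the sets $\varphi_\kappa(B)$ for open $\kappa\in\mathcal K_\ell$ and basic $B\subseteq V_\ell$.

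**Lemma 2.** *Every basic set $B\subseteq V_0$ has $\mathrm{rk}(B)\le1+hd^2$.*

*Proof.* We show by downward induction that, for each basic set of $V_\ell$, some $1+(h-\ell)d^2$ or fewer vertices meet all paths from it to $T$. This is clear for singletons.

Let $\kappa=(j,\xi)\in\mathcal K_\ell$. Every arc leaving $u\in Q_\kappa$ ends at a restriction $u|_{W_{j'}}$, and it is present only if the key of $u$ with window $j'$ is open. For $j'\ne j$, this restriction is determined by $\xi$ and the fewer than $g$ bits in $W_j\cap W_{j'}$. So the arcs leaving $Q_\kappa$ through windows other than $j$ end in a set of at most $d^2$ vertices.

If $\kappa$ is closed, this set separates $Q_\kappa$ from $T$. If $\kappa$ is open, the remaining arcs leaving $\varphi_\kappa(B)$ end in $B$, and we add a separator of $B$. $\square$

**Products and positions.** Replace the arcs leaving each vertex by a private binary out-tree whose leaves are its out-neighbors. All out-degrees are now at most two, and $\mathrm{rk}$ is unchanged.

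The positions are the vertices of this acyclic network. For each vertex $v\notin T$ there is a sponsored product $i_v$, with revenue and weights zero. Its valid positions are $v$ and the out-neighbors of $v$. There are therefore $p$ spare positions.

The organic products are $\mathcal O=V_0\times[N]$. Product $(u,j)$ has revenue one. It has weight one in position $u$, called its *source*, and weight zero elsewhere. Let $w_0=p$. The instance has $p^{O_m(1)}$ products and positions.

Write $\mathrm{src}(A)$ for the set of sources of $A\subseteq\mathcal O$. By Lemma 7 in the appendix, some placement leaves $Y\subseteq V_0$ free if and only if $\mathrm{rk}(Y)=|Y|$. An assortment with $x$ organic products at their sources earns $x/(p+x)$. Hence every feasible assortment $\pi$ with organic set $A$ satisfies
$$f(\pi)\le\mathrm{rk}(\mathrm{src}(A))/p. \tag{3}$$

**The hidden set.** Take the complete $b$-ary tree of depth $h$, which has $p$ leaves. Each node of depth $\ell\ge1$ draws an open key of level $\ell$. Each leaf also draws $y\in V_h$ and $j\in[N]$. All draws are uniform and independent.

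A leaf whose path from the root carries the keys $\kappa_1,\dots,\kappa_h$ generates the product
$$\big(\varphi_{\kappa_1}\circ\dots\circ\varphi_{\kappa_h}(y),\ j\big).$$
Let $H$ be the set of generated products, and let $U=\mathrm{src}(H)$. For an integer $\tau\ge1$ to be chosen later, define the downward-closed families
$$\mathcal I_0=\{A\subseteq\mathcal O:\mathrm{rk}(\mathrm{src}(A))\le\tau d^4\},\qquad\mathcal I_H=\mathcal I_0\cup2^H.$$

**Lemma 3.** *With probability at least $1/2$, the instance with family $\mathcal I_H$ has $\mathrm{OPT}=1/2$.*

*Proof.* Each leaf defines a path from its source to $y$, whose vertex in $V_\ell$ is $\varphi_{\kappa_{\ell+1}}\circ\dots\circ\varphi_{\kappa_h}(y)$. Given all the keys, this vertex is an injective function of $y$. So two given paths meet in a given layer with probability at most $p^{-3}$.

All $p$ paths are therefore disjoint, except with probability at most $(h+1)/(2p)\le1/2$. Disjoint paths extend to distinct sinks. All $p$ products of $H$ can then be shown at their sources, which earns $1/2$. No assortment earns more. $\square$

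### 4.2. Coverage functions on the hidden set

A *coverage function* on $V_\ell$ has the form
$$C(Y)=\sum_e\alpha_e\,\mathbf 1[Y\cap X_e\ne\emptyset],$$
where the sum is finite, $\alpha_e\ge0$ and $X_e\subseteq V_\ell$. Let $\|C\|$ be its maximum over the basic sets of $V_\ell$. Let $\mu(C)$ be its average over singletons, so that $\mu(C)\le\|C\|$.

For an open key $\kappa\in\mathcal K_{\ell+1}$, the composition $C\circ\varphi_\kappa$ is a coverage function on $V_{\ell+1}$. Since $\varphi_\kappa$ maps basic sets to basic sets, $\|C\circ\varphi_\kappa\|\le\|C\|$.

Let $U_\ell\subseteq V_\ell$ be the random set generated by the leaves below a node of depth $\ell$, when only the keys of levels greater than $\ell$ are applied. Then $U_h$ is a uniform singleton and $U_0=U$. For $\ell<h$, the set $U_\ell$ is the union of $b$ independent copies of $\varphi_\kappa(U_{\ell+1})$, where $\kappa$ is a uniform open key.

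**Lemma 4.** *Every coverage function $C$ on $V_\ell$ satisfies $\mathbb E\,C(U_\ell)\le32\,b^{m+1}\|C\|$.*

*Proof.* We prove by downward induction on $\ell$ that, for $0\le s\le h-\ell$,
$$\mathbb E\,C(U_\ell)\le32(b^s-1)\|C\|+(4b)^{h-\ell}(L/d)^s\mu(C). \tag{4}$$
For $\ell=h$ this is an equality. Let $\ell<h$, and let $\kappa$ be a uniform open key in $\mathcal K=\mathcal K_{\ell+1}$. Subadditivity gives $\mathbb E\,C(U_\ell)\le b\,\mathbb E\,C(\varphi_\kappa(U_{\ell+1}))$.

Suppose that $s=0$. By (2), the average of $\mu(C\circ\varphi_\kappa)$ over all keys is $\mu(C)$. Its average over the open keys is thus at most $4\mu(C)$, and (4) follows by induction.

Suppose that $s\ge1$. Define
$$\delta_\kappa=\sum_{e:\,\kappa\in\mathcal K(X_e)}\alpha_e,\qquad C_\kappa(Y)=\sum_{e:\,\kappa\notin\mathcal K(X_e)}\alpha_e\,\mathbf 1[\varphi_\kappa(Y)\cap X_e\ne\emptyset].$$
Then $C(\varphi_\kappa(Y))\le\delta_\kappa+C_\kappa(Y)$, and $C_\kappa$ is a coverage function with $\|C_\kappa\|\le\|C\|$. Lemma 1(a) gives
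$$\sum_{\kappa\text{ open}}\delta_\kappa\le\sum_e\alpha_e|\mathcal K(X_e)|\le4\sum_{\kappa\text{ closed}}C(Q_\kappa)\le4|\mathcal K|\,\|C\|,$$
so $\mathbb E\,\delta_\kappa\le16\|C\|$. Lemma 1(b) gives
$$\sum_{\kappa\text{ open}}\ \sum_{y\in V_{\ell+1}}C_\kappa(\{y\})\le L\sum_e\alpha_e|X_e|=L|V_\ell|\,\mu(C),$$
so $\mathbb E\,\mu(C_\kappa)\le4(L/d)\mu(C)$ by (2). Now apply the induction hypothesis to $C_\kappa$ with $s-1$. Since $b\,(16+32(b^{s-1}-1))\le32(b^s-1)$, we obtain (4).

Finally, take $s=\min\{m+1,h-\ell\}$. If $s=h-\ell$, the coefficient of $\mu(C)$ in (4) is $(4bL/d)^s$. If $s=m+1$, it is at most $4^hL^{m+1}/b^m$. For large $b$, both are at most one. $\square$

The bound survives conditioning on very rare events, at a cost logarithmic in their probability. The proof is a standard stopping-time argument of John–Nirenberg type. Let $\Lambda=65\,h\,b^{m+2}$.

**Lemma 5.** *Let $C$ be a coverage function on $V_0$, let $s\ge0$ be an integer, and let $\mathcal E$ be an event with $\Pr[\mathcal E]\ge2^{-s}$. Then*
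$$\mathbb E[C(U)\mid\mathcal E]\le\Lambda(s+2)\|C\|.$$

*Proof.* We may assume that $\|C\|=1$. Reveal the leaves from left to right, each together with the draws on its path from the root. Let $G_j$ be the value of $C$ on the sources of the first $j$ leaves. Each increment of $G_j$ lies in $[0,1]$.

At any time, the unrevealed leaves split into at most $hb$ complete subtrees, none of whose draws have been revealed. Consider such a subtree, rooted at depth $\ell$, and condition also on the key at its root. Its sources are distributed as $\varphi(U_\ell)$, where $\varphi$ is a fixed composition of maps of open keys. Lemma 4 applies to $C\circ\varphi$. By subadditivity, the conditional expectation of $G_p-G_j$ is therefore always at most $32hb^{m+2}\le(\Lambda-1)/2$.

When the process first reaches $i\Lambda$, it is below $i\Lambda+1$. By Markov's inequality, it goes on to reach $(i+1)\Lambda$ with conditional probability at most $1/2$. Thus $\Pr[C(U)\ge i\Lambda]\le2^{-i}$, and
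$$\mathbb E[C(U)\mid\mathcal E]\le\Lambda\sum_{i\ge0}\min\{1,2^{s-i}\}=\Lambda(s+2).\qquad\square$$

### 4.3. Exact queries

An exact oracle reveals $H$ even if $H$ wins by an arbitrarily small margin. An approximate comparison is therefore not enough, and we need the following exact one.

**Lemma 6.** *For every finite $Z$ and every $a:\mathcal O\times Z\to\mathbb R_{\ge0}$,*
$$\Pr\Big[\mathrm{val}_a(H)>\max_{A\in\mathcal I_0}\mathrm{val}_a(A)\Big]<2^{-\tau}.$$

*Proof.* Suppose that this event, $\mathcal E_0$, has probability at least $2^{-\tau}$. We find an event $\mathcal E\subseteq\mathcal E_0$ and a set $A\in\mathcal I_0$ with $\mathrm{val}_a(A)\ge\mathbb E[\mathrm{val}_a(H)\mid\mathcal E]$, which is a contradiction.

For each product, fix a list of its $p$ best positions under $a$, or all positions if $|Z|<p$. For each $H$, fix an optimal matching $M(H)$ in which every matched product uses a position on its list. This is possible because $|H|\le p$, so a product matched outside its list can move to a free position on it. A product in $H$ thus has at most $p+1$ possible *states*, namely being unmatched or using one listed position.

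**Step 1: Fixing the likely products.** This step resembles the passage to a spread family in Alweiss et al. (2021). Let $\eta=1/(2\nu^2)$. Start with $\mathcal E=\mathcal E_0$ and $A_0=\emptyset$. While some $i\notin A_0$ has $\Pr[i\in H\mid\mathcal E]>\eta$, add $i$ to $A_0$, and intersect $\mathcal E$ with the event that $i$ is in $H$ in its most likely state.

Each round retains at least an $\eta/(2p)=1/(4p\nu^2)$ fraction of the probability. On the other hand, $s$ given products can all lie in $H$ only if $s$ distinct leaves draw prescribed indices in $[N]$. After $s$ rounds,
$$2^{-\tau}(4p\nu^2)^{-s}\le\Pr[\mathcal E]\le(p/N)^s=(8p\nu^2)^{-s}.$$
Hence the process ends with $|A_0|\le\tau$ and $\Pr[\mathcal E]\ge N^{-\tau}$.

On $\mathcal E$, write $M(H)=M_0\cup M'$, where $M_0$ is the fixed part incident to $A_0$. Put $y(i,z)=\Pr[(i,z)\in M'\mid\mathcal E]$. Then $\sum_zy(i,z)\le\eta$ and $\sum_iy(i,z)\le1$. The support of $y$ avoids $A_0$ and the positions of $M_0$. Moreover,
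$$\mathbb E[\mathrm{val}_a(H)\mid\mathcal E]=a(M_0)+\Omega,\qquad\text{where }\ \Omega=\sum_{i,z}a(i,z)\,y(i,z). \tag{5}$$

**Step 2: From matchings to coverage.** For each position $z$, let $\theta_1<\theta_2<\cdots$ be the distinct positive values of $a(i,z)$ with $y(i,z)>0$, and let $\theta_0=0$. Each pair $e=(z,\theta_j)$ is a *point* of weight $\alpha_e=\theta_j-\theta_{j-1}$. There are at most $p|\mathcal O|\le N^2$ points. For $F\subseteq V_0$, define
$$x_e(F)=\sum_{i\in F\times[N]:\ a(i,z)\ge\theta_j}y(i,z),\qquad x_e=x_e(V_0)\in(0,1].$$
Then $\Omega=\sum_e\alpha_ex_e$.

Given $F$, build a fractional matching as follows. At each position $z$, scan the products of $F\times[N]$ in decreasing order of $a(i,z)$. Give each up to $y(i,z)/\eta$ units until $z$ is full. No product receives more than one unit in total. The weight of this fractional matching is
$$\Psi(F)=\sum_e\alpha_e\min\{1,x_e(F)/\eta\}.$$
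The bipartite matching polytope is integral, so some matching on the same edges has at least this weight. It is disjoint from $M_0$. Therefore
$$\mathrm{val}_a\big(A_0\cup(F\times[N])\big)\ge a(M_0)+\Psi(F). \tag{6}$$

Let $X_e=\{u\in V_0:x_e(\{u\})\ge x_e/(2\nu)\}$, and say that $F$ *covers* $e$ if it meets $X_e$. A covered point contributes at least $\alpha_e\min\{1,\nu x_e\}$ to $\Psi(F)$. Also $x_e(X_e)\ge x_e/2$. Since each position is matched at most once,
$$\Pr[U\text{ covers }e\mid\mathcal E]\ge x_e(X_e)\ge x_e/2.$$
Let $K=2\Lambda(\tau\log_2N+2)$, which is an integer. Lemma 5 now yields the following fact.

$(\ast)$ For any weights $\beta_e\ge0$, some basic set of $V_0$ covers points of total $\beta$-weight at least $\frac1K\sum_e\beta_ex_e$.

**Step 3: Choosing $F$.** We split the points into three classes. For each class, we add basic sets to $F$ until the class contributes at least its share of $\sum_e\alpha_ex_e$ to $\Psi(F)$.

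*Case 1: $x_e<1/\nu$.* Every $X_e$ is nonempty. So some singleton covers points carrying at least a $1/\nu$ fraction of this class's share. Each covered point contributes at least $\nu\alpha_ex_e$, so this singleton suffices.

In the other two classes, a covered point contributes its full weight $\alpha_e$.

*Case 2: $x_e>1/2$.* Apply $(\ast)$ repeatedly, with weight one on the uncovered points of this class and zero elsewhere. Each round covers at least a $1/(2K)$ fraction of them. All are covered within $4K\ln N+1$ rounds.

*Case 3: $1/\nu\le x_e\le1/2$.* Let $\Omega'$ be the share of this class. Apply $(\ast)$ for $2K$ rounds, with weight $\alpha_e$ on the uncovered points of the class and zero elsewhere. If the uncovered points still carry at least $\Omega'/2$ of the share at the end, then every round covered new $\alpha$-weight at least $\Omega'/(2K)$. Otherwise the covered points satisfy $\sum\alpha_e\ge2\sum\alpha_ex_e>\Omega'$. Either way, the class contributes at least $\Omega'$.

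We have obtained $\Psi(F)\ge\Omega$. Let $A=A_0\cup(F\times[N])$. Its sources form a union of at most
$$\tau+2+4K\ln N+2K=O_m(\tau\,b^{m+2}\log^2b)$$
basic sets. By Lemma 2,
$$\mathrm{rk}(\mathrm{src}(A))=O_m(\tau\,b^{3m+2}\log^2b)\le\tau b^{4m}=\tau d^4$$
for large $b$, uniformly in $\tau$. Thus $A\in\mathcal I_0$, and (5) and (6) give the contradiction. $\square$

**Putting it all together.** We can now prove the main result.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a constant $c$ and infinitely many $p$ with the following property. Let $q\ge1$ be an integer, and consider any randomized algorithm that makes at most $2^q$ queries. There are an instance of $\textbf{P.2}^+$ and an exact oracle for it on which the algorithm's expected revenue is at most*
$$q\,p^{\epsilon-1}\cdot\mathrm{OPT}.$$
*The instance has $p$ spare positions and at most $p^c$ products and positions. Each sponsored product has at most three valid positions, and all $r_i$ and $w(i,t)$ lie in $\{0,1\}$.*

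*Proof.* Use the instance of Section 4.1 with $\tau=q+1+\log_2p$. For each possible query, fix a *default answer* that is optimal for $\mathcal I_0$. The oracle for $\mathcal I_H$ returns the default answer whenever it is also optimal for $\mathcal I_H$. Otherwise it returns any optimal answer.

Fix a query, let $\lambda$ be its optimal value over $\mathcal I_0$, and set
$$a(i,z)=\max\{0,(r_i'-\lambda)w'(i,z)\}.$$
By (1) and downward closure, $\mathrm{val}_a(A)\le\lambda w_0'$ for every $A\in\mathcal I_0$. If the default answer is not optimal for $\mathcal I_H$, then (1) gives $\mathrm{val}_a(H)>\lambda w_0'$. By Lemma 6, this happens with probability less than $2^{-\tau}$.

Fix the algorithm's random bits, and consider its run on the default answers. This run does not depend on $H$. The actual run differs from it with probability at most $2^{q-\tau}$.

Let $A$ be the organic set output by the default run. If $A\in\mathcal I_0$, its revenue is at most $\tau d^4/p$ by (3). If $A\notin\mathcal I_0$, it is feasible only when $A\subseteq H$. This has probability less than $2^{-\tau}$, by Lemma 6 with $Z=A$ and $a(i,z)=\mathbf 1[i=z]$.

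Revenue never exceeds one. Averaged over $H$ and the random bits, it is therefore at most
$$\frac{\tau d^4}p+(2^q+1)2^{-\tau}\le\frac{2\tau d^4}p.$$
By Lemma 3, some $H$ has $\mathrm{OPT}=1/2$ and gives expected revenue at most $4\tau d^4/p$. For large $b$, the ratio on this instance is at most
$$\frac{8\tau d^4}{p}\le8q\,(2+\log_2p)\,p^{4/m-1}\le q\,p^{\epsilon-1}.\qquad\square$$

**Discussion of tightness.** With $2^q\ge|\mathcal O|+1$ queries, Proposition 1 guarantees the ratio
$$\min\Big\{1,\ \frac{q}{2p\log_2(|\mathcal O|+1)}\Big\}.$$
On instances of size at most $p^c$, Theorem 2 is thus tight within a factor $O(p^\epsilon\log p)$ at every such budget. Since $k\le p^c$, the theorem also rules out a $k^{-\delta}$-approximation with polynomially many queries, for some absolute constant $\delta>0$.

**Discussion of top-position bidding.** In Scenario 1 of Tang et al. (2024), advertisers may bid for any of the top positions, so all valid sets can coincide. Theorem 2 also holds when $\mathcal R_i=[k]$ for every $i\in\mathcal S$, with weights in $\{0,1,p^2\}$. Give each sponsored product weight $p^2$ in its formerly invalid positions. Any assortment that uses such a pair earns at most $1/p\le\tau d^4/p$, and the proof is otherwise unchanged.

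## 5. Conclusion

The reduction from sponsored to organic-only assortment planning depends on how positions are reserved. When unused reserved positions are shared, an exact organic-only oracle solves the problem if each sponsored product has at most two valid positions. With three, enumeration is nearly optimal in the worst case, as a function of the number of spare positions and the number of queries.

Our hard instances have many more sponsored products than spare positions, and the degree $c$ grows doubly exponentially in $1/\epsilon^2$. The optimal exponent in terms of the total number of positions remains open. So does an NP-hardness counterpart, for explicit constraints under which **P.5** is solvable in polynomial time.

## 6. Appendix

The following correspondence between paths and matchings is due to Ingleton and Piff (1973). We include a proof for our network.

**Lemma 7.** *In the instance of Section 4.1, some placement leaves $Y\subseteq V_0$ free if and only if $\mathrm{rk}(Y)=|Y|$.*

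*Proof.* Suppose that there are disjoint paths to $T$ from all vertices of $Y$. For each vertex $v\notin T$ on a path, place $i_v$ at the next vertex of that path. Place every other $i_v$ at $v$. This is a placement, and it leaves $Y$ free.

Conversely, suppose that a placement leaves $Y$ free. Start at $u\in Y$, and repeatedly move from the current vertex $v\notin T$ to the position of $i_v$. The current vertex is either free or occupied by the product of the previous vertex. So $i_v$ is not at $v$, and each move follows an arc. The network is acyclic, so the walk ends in $T$.

Each position holds at most one product. If two walks from different vertices of $Y$ met, tracing them backward would show that one of the starting vertices is occupied. The walks are therefore disjoint. $\square$
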